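\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hM}{\widehat M}
\newcommand{\hN}{\widehat N}
\newcommand{\hT}{\widehat T}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Theoretical Limits of Sparse Principal Component Analysis\\ using the Elastic-Net beyond Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse principal component analysis (SPCA) of \citet{ZHT} is nearly minimax optimal under the Gaussian spiked covariance model \citep{ZYX}. We ask whether this remains true for sub-Gaussian data with the same covariance, as it does for several competing methods. It does not. We show that SPCA estimates the leading eigenspace of a matrix pair involving the fourth-moment matrix $\E\|x\|^2xx^T$. With a small ridge penalty and $p\gg n$, it performs a form of independent component analysis. For a mixture of two Gaussians with spiked covariance, the algorithm can move from the true principal component to an almost arbitrary sparse vector. Under the best tuning, the worst-case error of SPCA has exact order $\sqrt{s\log p/n}+\min(1,p/n)$, so SPCA is uniformly consistent only when ordinary PCA is. We also determine how the error depends on the variance of $\|x\|^2$, and we give a simple modification that restores the minimax rate.
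\end{abstract}

\section{Introduction}

Principal component analysis (PCA) of $n$ observations on $p$ variables is inconsistent for bounded signal strength unless $p/n\to0$ \citep{JL}. Sparse PCA is meant to remove this restriction. A standard implementation is the SPCA of \citet{ZHT}, which minimizes a reconstruction error with an elastic-net penalty.

\citet{ZYX} analyzed SPCA and its large-ridge limit, called ITPS, under the model
\begin{equation}\label{eq:model}
X=U\diag(\beta_1,\dots,\beta_r)V^T+E\in\R^{n\times p}.
\end{equation}
Here $U$ and $E$ have independent $N(0,1)$ entries, $\beta_1\ge\dots\ge\beta_r>0$, and $V\in\R^{p\times r}$ has orthonormal columns and $s$ nonzero rows. The rows $x_i$ of $X$ have the spiked covariance
\begin{equation}\label{eq:spike}
\Sigma=I+V\diag(\beta_1^2,\dots,\beta_r^2)V^T .
\end{equation}
Let $\Pi_B$ be the projector onto the column space $\Sp(B)$. We use the losses
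\[
L(V,B)=\|\Pi_B-\Pi_V\|_F,\qquad L_X(V,B)=L(V,B)+n^{-1/2}\|X(\Pi_B-\Pi_V)\|_F .
\]
The first is the usual one. The second adds the root mean square error of the projected observations. In our setting they have the same order when $B$ is sparse or $p=O(n)$.

The related literature falls into three groups.

\emph{Guarantees for SPCA.} For fixed rank and spikes, \citet{ZYX} obtained the rate $\sqrt{s\log p/n}$. Theirs is the closest earlier work. \citet{VBT} studied a related robust-optimization formulation under a spiked model. We know of no high-dimensional analysis of SPCA for general non-Gaussian data.

\emph{Sparse PCA without the Gaussian assumption.} The minimax rate is the same for Gaussian and sub-Gaussian data \citep{CMW,VL}. The guarantees for the Fantope relaxation \citep{VCLR}, the truncated power method \citep{YZ} and sparse orthogonal iteration \citep{WLL} rest on concentration of small submatrices of the sample covariance. They need no independence between coordinates. \citet{KSTZ} studied combinatorial methods for covariances other than \eqref{eq:spike}. Our negative results keep \eqref{eq:spike} exactly.

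\emph{Fourth moments and Gram diagonals.} The eigenvectors of $\E\|x\|^2xx^T$ for whitened data define the fourth-order blind identification (FOBI) of \citet{Car}; see also \citet{TCDO}. The diagonal of a Gram matrix is known to bias spectral methods under heteroskedastic noise, and deleting or re-estimating it is a known remedy \citep{FP,ZCW,LL}. In our examples the sample covariance is unbiased for \eqref{eq:spike}, and the bias is created by the SPCA criterion.

\emph{Our motivation and contributions.} \citet{ZYX} point out that ITPS multiplies by $X^TX$ twice between thresholding steps, whereas the algorithm of \citet{Ma} does so once. A matrix and its square have the same eigenvectors, but their expectations need not. This leads to our question: \emph{what does SPCA estimate when the data are not Gaussian?}

Firstly, we identify the target of SPCA and ITPS for sub-Gaussian data. When this target is sparse, both the global minimizers and the limit points of the suitably initialized algorithm estimate it at rate $\sqrt{s\log p/n}$ (Theorem~\ref{thm:target}).

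Secondly, we show that the covariance does not determine the target. With \eqref{eq:spike} fixed and $p\gg n$, the target can be any sparse direction (Theorem~\ref{thm:any}).

Thirdly, we show that no choice of penalties or initialization removes the bias (Theorem~\ref{thm:lower}). If $\|x\|^2$ has standard deviation at most $\tau$, the best worst-case error in $L_X$ has exact order
\[
\sqrt{\frac{s\log p}{n}}+\frac{\tau}{n+p}.
\]

Lastly, we remove the second term by padding the rows that are reconstructed to a common length (Theorem~\ref{thm:pad}).

Section~\ref{sec:alg} describes the algorithms and their target. Section~\ref{sec:stat} states and discusses the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conc} concludes.

\section{SPCA Algorithms and Their Target}\label{sec:alg}

\subsection{The SPCA algorithm and its limiting case}

SPCA minimizes
\begin{equation}\label{eq:spca}
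\|Y-XBA^T\|_F^2+\lambda_0\|B\|_F^2+\lambda_1\|B\|_1\quad\text{subject to }A^TA=I_r,
\end{equation}
with $Y=X$ and $\|B\|_1=\sum_{i,j}|B_{ij}|$. Put $\hS=X^TX/n$ and
\begin{gather*}
\theta=\frac{n}{n+\lambda_0},\qquad \lambda=\frac{\lambda_1}{2\sqrt{n(n+p)}},\qquad \hT=\frac{Y^TX}{\sqrt{n(n+p)}},\\
\hM=\hT^T\hT,\qquad \hN=\theta\hS+(1-\theta)I .
\end{gather*}
Substituting $\sqrt{n(n+p)}\,B/(n+\lambda_0)$ for $B$ turns \eqref{eq:spca} into the maximization of
\[
F(A,B)=2\ip{A}{\hT B}-\ip{B}{\hN B}-2\lambda\|B\|_1 .
\]
We use this scaling throughout. The case $\lambda_0=\infty$, or $\theta=0$, is ITPS, so all our results include it. With $H=(B^T\hM B)^{1/2}$, we have
\[
F(B):=\max_A F(A,B)=2\tr H-\ip{B}{\hN B}-2\lambda\|B\|_1 .
\]

The SPCA algorithm lets $A^{(m+1)}$ maximize $F(\cdot,B^{(m)})$ and then lets $B^{(m+1)}$ maximize $F(A^{(m+1)},\cdot)$. We call $B$ a \emph{stationary point} if, for some $A$, each of $A$ and $B$ is optimal given the other. If $H$ is invertible, then $A=\hT BH^{-1}$, and stationarity gives
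\begin{equation}\label{eq:kkt}
\hM BH^{-1}=\hN B+\lambda Z,\qquad |Z_{ij}|\le1,\quad Z_{ij}B_{ij}=|B_{ij}| .
\end{equation}

Global minimizers of \eqref{eq:spca} are stationary. So is every limit point $\bar B$ of the algorithm. To see this, pass to a subsequence along which $(A^{(m+1)},B^{(m)})\to(\bar A,\bar B)$. Then $F(B^{(m)})$ increases to $F(\bar B)=F(\bar A,\bar B)$. For any $B$ we have $F(A^{(m+1)},B)\le F(B^{(m+1)})\le F(\bar B)$, so $F(\bar A,B)\le F(\bar A,\bar B)$.

\subsection{The population target}

Let the $x_i$ be independent copies of a centered vector $x$ with covariance $\Sigma$. For $Y=X$, write $\hM=\hM_{\rm d}+\hM_{\rm o}$, where
\[
\hM_{\rm d}=\frac{\sum_i\|x_i\|^2x_ix_i^T}{n(n+p)},\qquad
\hM_{\rm o}=\frac{\sum_{i\ne j}x_ix_i^Tx_jx_j^T}{n(n+p)} .
\]
With $K=\E\|x\|^2xx^T$, we obtain
\begin{equation}\label{eq:target}
M:=\E\hM=\frac{(n-1)\Sigma^2+K}{n+p},\qquad N:=\E\hN=\theta\Sigma+(1-\theta)I .
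\end{equation}
The target of SPCA will be the leading eigenspace of the pair $(M,N)$, that is, of the problem $Mw=\ell Nw$.

For Gaussian data $K=(\tr\Sigma)\Sigma+2\Sigma^2$, and this eigenspace is the principal subspace. In general $K$ is not a function of $\Sigma$. Its norm is of order $p$, so it dominates $M$ when $p\gg n$.

All our examples are mixtures
\[
P(\Sigma,\Delta)=\tfrac12N(0,\Sigma+\Delta)+\tfrac12N(0,\Sigma-\Delta),\qquad -\Sigma\preceq\Delta\preceq\Sigma,
\]
which describe data pooled from two batches. The covariance is $\Sigma$ for every $\Delta$. Applying the Gaussian formula to each component gives
\begin{equation}\label{eq:mix}
M=\frac{(n+1)\Sigma^2+2\Delta^2+(\tr\Sigma)\Sigma+(\tr\Delta)\Delta}{n+p},\qquad
\operatorname{Var}\|x\|^2=(\tr\Delta)^2+2\tr(\Sigma^2+\Delta^2).
\end{equation}

\subsection{The padded SPCA algorithm}

The matrix $\hM_{\rm d}$ weights each observation by its squared length. The weights can be equalized by appending coordinates, a device used in inner-product search \citep{Bac}. We give each observation its own extra coordinate, so that inner products between different observations do not change.

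\medskip\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1: Padded SPCA}\\
\textbf{Input:} $X$, rank $r$, penalties $\lambda_0,\lambda_1$, and an initial matrix $B^{(0)}$.\\
\textbf{1:} Set $\varrho=\max_i\|x_i\|^2$ and $Y=\big[X,\ \diag_{i\le n}\big(\sqrt{\varrho-\|x_i\|^2}\big)\big]\in\R^{n\times(p+n)}$.\\
\textbf{2:} Alternate as above for \eqref{eq:spca} with this $Y$: let $A\in\R^{(p+n)\times r}$ be the polar factor of $Y^TXB$, and let $B$ be the elastic-net regression of $YA$ on $X$.\\
\textbf{Output:} a limit point of $B^{(m)}$.}}

\section{Statistical Properties}\label{sec:stat}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\sigma_j(\cdot)$ for the $j$-th largest singular value. The rank $r<p$ and a number $\kappa\ge1$ are fixed. Positive constants $c,C,c_0,C_0$ depend only on $r$, $\kappa$ and, in the examples, on $\beta_1$. The values of $c$ and $C$ may vary between occurrences.

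\subsection{Main results}

In the following conditions $c_0$ is sufficiently small and $C_0$ is sufficiently large.

\medskip\noindent\textbf{(C0).} [Distribution] The rows are i.i.d.\ and centered, $\Sigma\succeq I/\kappa$, and $\E e^{u^Tx}\le e^{\kappa\|u\|^2}$ for all $u\in\R^p$.

\medskip\noindent\textbf{(C1).} [Target] There are deterministic matrices $M_0\succeq0$ and $N_0\succ0$ with
\[
d:=\|M-M_0\|+\|N-N_0\|\le c_0 .
\]
The eigenvalues $\ell_1\ge\dots\ge\ell_p$ of $(M_0,N_0)$ satisfy $\ell_r-\ell_{r+1}\ge1/\kappa$. The matrix $W$ of the first $r$ eigenvectors has at most $s$ nonzero rows.

\medskip\noindent\textbf{(C2).} [Initialization] $B^{(0)}$ has at most $c_0n/\log p$ nonzero rows and $L(W,B^{(0)})\le c_0$. It may depend on $X$.

\medskip\noindent\textbf{(C3).} [Regularization] $C_0\sqrt{\log p/n}\le\lambda\le c_0/\sqrt s$.

\medskip
Condition (C0) allows arbitrary dependence between coordinates. It holds for $P(\Sigma,\Delta)$ under \eqref{eq:spike}, with $\kappa=1+\beta_1^2$. In (C1) one may take $(M_0,N_0)=(M,N)$ or any convenient approximation. The lower end of (C3) is $\lambda_1\asymp\sqrt{(n+p)\log p}$, the choice in Corollary~3 of \citet{ZYX}.

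An \emph{SPCA solution} means a global minimizer of \eqref{eq:spca}, or a limit point of the algorithm from any initialization satisfying (C2).

\begin{theorem}[What SPCA estimates]\label{thm:target}
Let $\lambda_0\in[0,\infty]$ and assume (C0), (C1) and (C3). With probability at least $1-p^{-10}$, the iterates are bounded and every SPCA solution $B$ satisfies
\[
L_X(W,B)\le C(\lambda\sqrt s+d).
\]
\end{theorem}

We apply the theorem to two pairs $(M_0,N_0)$. The first has the principal subspace as its leading eigenspace.

\medskip\noindent\textbf{(C1a).} [Principal subspace] $\sigma_r(\Sigma)-\sigma_{r+1}(\Sigma)\ge1/\kappa$, the matrix $V$ of the first $r$ eigenvectors of $\Sigma$ has at most $s$ nonzero rows, and $\lambda_0\in[n,\infty]$. In this case (C2) refers to $W=V$.

\begin{corollary}[Error for the principal subspace]\label{cor:pca}
Assume (C0), (C1a), (C3) and $\operatorname{Var}\|x\|^2\le\tau^2$. With probability at least $1-p^{-10}$, every SPCA solution satisfies
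\[
L_X(V,B)\le C\Big(\lambda\sqrt s+\frac{\tau}{n+p}\Big).
\]
\end{corollary}

The second pair describes small ridge penalties, such as the software default $\lambda_0=10^{-6}$. The FOBI directions are the eigenvectors of $(K_*,\Sigma)$, where $K_*=\E(x^T\Sigma^{-1}x)xx^T$.

\begin{corollary}[SPCA as independent component analysis]\label{cor:fobi}
Assume (C0), \eqref{eq:spike} and (C3). Suppose that $(K_*/p,\Sigma)$ has the eigenvalue gap and the sparse leading eigenvectors $W$ required in (C1). With probability at least $1-p^{-10}$, every SPCA solution satisfies
\[
L_X(W,B)\le C(\lambda\sqrt s+n/p+\lambda_0/n).
\]
\end{corollary}

FOBI scores are unchanged by invertible linear transformations of $x$. In this regime SPCA therefore ranks components by a measure of kurtosis, without regard to their variances. The next theorem shows that a large ridge penalty does not tie the target to $V$ either.

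\begin{theorem}[Any sparse direction can be the answer]\label{thm:any}
Let $r=1$, $\beta_1>0$ and $\lambda_0\in[0,\infty]$. Let $v,w$ be any unit vectors with at most $s$ nonzero entries, and let $\Sigma=I+\beta_1^2vv^T$. There is a $\Delta$ with $\Sigma\pm\Delta\succeq cI$ such that, under $P(\Sigma,\Delta)$ and (C3), the following holds with probability at least $1-p^{-10}$. Every global minimizer $b$ satisfies
\[
L(w,b)\le C(\lambda\sqrt s+n/p).
\]
If $|v^Tw|\ge1/\kappa$, so does every limit point of the algorithm started at the true component $v$.
\end{theorem}

We now allow all tuning parameters and all stationary points.

\begin{theorem}[No tuning removes the bias]\label{thm:lower}
Let $\Sigma$ be as in \eqref{eq:spike}, let $\cS$ index the $s$ nonzero rows of $V$, and assume $s\le p/2$ and $s\log p\le cn$. Each conclusion below holds with probability at least $1-p^{-10}$, simultaneously for all $\lambda_0\in[0,\infty]$ and $\lambda_1\ge0$.

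(a) Let $2r$ divide $s$, and let the columns of $V$ equal $\sqrt{r/s}$ on disjoint blocks of size $s/r$. Let $J$ be diagonal, equal to $1$ on half of each block, to $-1$ on the other half, and to $0$ outside $\cS$. For $0\le\delta\le1/2$, take $\Delta=J/2+\delta(I-J^2)$. Under $P(\Sigma,\Delta)$, every stationary point satisfies
\begin{equation}\label{eq:lower}
L_X(V,B)\ge c\,\frac{\delta p}{n+p}-\sqrt{\frac{\log p}{n}} .
\end{equation}
Moreover $L\ge cL_X/\sqrt{1+p/n}$ in all cases, and $L\ge cL_X$ if $\lambda\ge C_0\sqrt{\log p/n}$.

(b) Let $V$ be arbitrary and $p\ge Cn$. Take $\Delta=\Sigma(I-2P_\cS)$, where $P_\cS$ projects onto the coordinates in $\cS$. Under $P(\Sigma,\Delta)$, every global minimizer satisfies $P_\cS B=0$. Thus it selects none of the relevant variables.
\end{theorem}

Part (a) changes only the noise in \eqref{eq:model}. The noise remains independent of $U$ and has identity covariance. Given the batch labels, its entries are independent Gaussians with variances in $[1/2,3/2]$.

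The upper and lower bounds match. Let $\mathcal P(\tau)$ consist of the distributions that satisfy (C0) with $\kappa=3$, have $\operatorname{Var}\|x\|^2\le\tau^2$, and have covariance \eqref{eq:spike} with $\beta_j^2\in[1,2]$ and at most $s$ nonzero rows in $V$.

\begin{corollary}[Exact order of the worst-case risk]\label{cor:risk}
Assume $2r\le s\le\sqrt p$, $s\log p\le cn$ and $p\ge\sqrt n$. For $6\sqrt p\le\tau\le p$,
\begin{equation}\label{eq:risk1}
\inf_{\text{stationary }\widehat B}\ \sup_{\mathcal P(\tau)}\big(\E L_X(V,\widehat B)^2\big)^{1/2}\asymp\sqrt{\frac{s\log p}{n}}+\frac{\tau}{n+p}.
\end{equation}
With no restriction on the variance of $\|x\|^2$,
\begin{equation}\label{eq:risk2}
\inf_{\text{global }\widehat B}\ \sup_{\mathcal P(\infty)}\big(\E L(V,\widehat B)^2\big)^{1/2}\asymp\sqrt{\frac{s\log p}{n}}+\min\Big(1,\frac pn\Big).
\end{equation}
The infima run over estimators that choose $(\lambda_0,\lambda_1)$ from the data and return a stationary point or a global minimizer, respectively.
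\end{corollary}

Padding removes the second term.

\begin{theorem}[Error of padded SPCA]\label{thm:pad}
Assume (C0), (C1a) and (C3), and take $Y$ as in Algorithm~1. With probability at least $1-p^{-10}$, every global minimizer, and every limit point from an initialization satisfying (C2), obeys $L_X(V,B)\le C\lambda\sqrt s$.
\end{theorem}

\subsection{Discussions about main results}

\textbf{Comparison with the minimax rates.} The minimax rate over $\mathcal P(\infty)$ is $\sqrt{s\log p/n}$. By \eqref{eq:risk2}, SPCA attains it exactly when $\min(1,p/n)=O(\sqrt{s\log p/n})$. If $s\log p=o(n)$, this means $p=O(\sqrt{ns\log p})$, and SPCA is uniformly consistent exactly when $p=o(n)$. In the worst case, sparsity does not enlarge the range of dimensions in which it is consistent.

\textbf{Comparison with \citet{ZYX}.} If $U$ and $E$ in \eqref{eq:model} have independent standardized sub-Gaussian entries, then $\tau=O(\sqrt p)$ and $\tau/(n+p)=O(n^{-1/2})$. Corollary~\ref{cor:pca} then gives their rate, which explains why no bias appears in their analysis. The corollary needs no data splitting and no spiked structure. It allows a constant initial error and false positives, where they require error $O(s^{-1/2})$ and no false positives. On the other hand, their bounds track the dependence on $r$ and the $\beta_j$, and ours do not.

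\textbf{The size of the bias.} Consider Theorem~\ref{thm:lower}(a) with $r=1$, $\beta_1=\beta$, $p/n\to\gamma\in(0,\infty)$ and $\lambda\sqrt s\to0$ under (C3). By \eqref{eq:mix}, $(1+\gamma)M=\Sigma^2+\gamma\Sigma+\gamma\delta\Delta+o(1)$. On the invariant plane with basis $(v,Jv)$, the limit is
\[
\begin{pmatrix}(1+\beta^2)^2+\gamma(1+\beta^2)&\gamma\delta/2\\ \gamma\delta/2&1+\gamma\end{pmatrix}.
\]
Its top eigenvalue exceeds $1+\gamma+\gamma\delta/2$, which bounds the spectrum on the orthogonal complement. By Theorem~\ref{thm:target}, the angle between $v$ and the ITPS solution tends in probability to
\[
\frac12\arctan\frac{\gamma\delta}{\beta^2(2+\beta^2+\gamma)} .
\]
For $\delta=1/2$ and $\gamma=10$, this is about $10.5^\circ$ when $\beta=1$ and $29.3^\circ$ when $\beta=1/2$.

\section{Proofs of Theorems and Lemmas}\label{sec:proofs}

We use two standard facts \citep[Sections 2.8 and 4.6]{Ver}. Under (C0), any fixed $m\times m'$ submatrix $X'$ of $X$ satisfies
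\begin{equation}\label{eq:norm}
\Pr\big(\|X'\|>C\sqrt{m+m'+t}\big)\le e^{-t},\qquad t\ge0 .
\end{equation}
By Bernstein's inequality, independent centered variables $\xi_i$ with bounded sub-exponential norms satisfy
\begin{equation}\label{eq:bern}
\Big\|\sum_{i\le m}\xi_i\Big\|_{L^q}\le C(\sqrt{mq}+q),\qquad q\ge1 .
\end{equation}
Condition (C0) also gives $\E\|x\|^4\le Cp^2$. Hence $\|K\|\le Cp$, $\|M\|\le C$ and $cI\preceq N\preceq CI$.

\subsection{Proof of Theorem~\ref{thm:target}}

The proof rests on three lemmas, which are proved in Section~\ref{sec:lemmas}. Put
\[
\Xi_1=\hS-\Sigma,\qquad \Xi_2=\hM_{\rm d}-\E\hM_{\rm d},\qquad \Xi_3=\hM_{\rm o}-\E\hM_{\rm o}.
\]

\begin{lemma}[Concentration]\label{lem:conc}
Assume (C0). For fixed unit vectors $a,b$ and $1\le t\le n$, with probability at least $1-4e^{-t}$ we have $\max_{j\le3}|a^T\Xi_jb|\le C\sqrt{t/n}$.
\end{lemma}

We choose a small $\eta>0$, then $c_0\le\eta^2$, and then a large $C_0$. The generic constants in the estimates below do not depend on these choices. Let $k=\lfloor\eta^2n/\log p\rfloor$. By (C3), $k\ge\max(s,2r)$. Define
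\begin{align*}
\cE_1&=\Big\{\|X\|\le C\sqrt{n+p},\ \ \max_{j\le3}\max_{|\cJ|\le2k}\|(\Xi_j)_{\cJ\cJ}\|\le C\eta\Big\},\\
\cE_2&=\Big\{\max_{j\le3}\|\Xi_jW\|_\infty\le C\sqrt{\log p/n}\Big\}.
\end{align*}
Here $W$ is normalized by $W^TN_0W=I$, so that $M_0W=N_0W\Lambda$ with $\Lambda=\diag(\ell_1,\dots,\ell_r)$. The singular values of $W$ lie in $[c,C]$.

Each event has probability at least $1-p^{-12}$. For $\cE_1$, use \eqref{eq:norm}, and apply Lemma~\ref{lem:conc} with $t=Ck\log p$ on $1/4$-nets of the coordinate spheres of dimension $\min(2k,p)$. These nets have at most $(9p)^{2k}$ points in total. For $\cE_2$, take $t=C\log p$.

On $\cE_1$, any $2k$ columns of $X$ have spectral norm at most $C\sqrt n$. Therefore
\begin{equation}\label{eq:equiv}
L_X(B',B)\le CL(B',B)\quad\text{if $B$ and $B'$ each have at most $k$ nonzero rows.}
\end{equation}

\begin{lemma}[Sparsity of every update]\label{lem:sparse}
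Suppose that $\cE_1$ holds and $\|Y\|\le C\sqrt{n+p}$. For all $\theta\in[0,1]$, all $\lambda\ge C_0\sqrt{\log p/n}$ and all $A$ with $A^TA=I$, every maximizer $B$ of $F(A,\cdot)$ has at most $k$ nonzero rows and satisfies $\|B\|_F\le C$.
\end{lemma}

\begin{lemma}[Stationary points above the gap]\label{lem:gap}
Fix $g>0$ and allow all constants to depend on $g$. Assume (C0), (C1) and (C3). On $\cE_1\cap\cE_2$, every stationary point with $H\succeq(\ell_{r+1}+g)I$ satisfies $L_X(W,B)\le C(\lambda\sqrt s+d)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:target}]
Work on $\cE_1\cap\cE_2$. On any $2k$ coordinates, $\hM-M_0$ and $\hN-N_0$ have norm $O(\eta)$. The iterates are bounded by Lemma~\ref{lem:sparse}.

\emph{Step 1: every SPCA solution has a large objective value.} Let $B^{(0)}$ satisfy (C2). It has rank $r$, and each unit $u\in\Sp(B^{(0)})$ is within $\eta$ of $\Sp(W)$. Since $\ell_r\ge1/\kappa$, we get $u^T\hM u\ge c$. Thus
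\[
\widetilde B=B^{(0)}(B^{(0)T}\hM B^{(0)})^{-1/2}
\]
is bounded, $\widetilde B^T\hM\widetilde B=I$, and $A^{(1)}=\hT\widetilde B$.

Write $\Pi_W\widetilde B=WR$. Then $\widetilde B=WR+O(\eta)$ and $R^T\Lambda R=I+O(\eta)$. As $R$ is square, also $\Lambda^{1/2}RR^T\Lambda^{1/2}=I+O(\eta)$. Using $\lambda\|W\Lambda R\|_1\le C\lambda\sqrt s\le C\eta$, we find
\[
F(A^{(1)},W\Lambda R)=\tr(R^T\Lambda^2R)+O(\eta)=\tr\Lambda+O(\eta).
\]
By monotonicity, every limit point satisfies
\begin{equation}\label{eq:value}
F(B)\ge\tr\Lambda-C\eta .
\end{equation}
Taking $B^{(0)}=W$ shows that every global minimizer satisfies \eqref{eq:value} too.

\emph{Step 2: a large value places $H$ above the gap.} Let $B$ be stationary and satisfy \eqref{eq:value}. Let $h_1\ge\dots\ge h_r$ be the singular values of $M_0^{1/2}B$. By Lemma~\ref{lem:sparse} and Weyl's inequality, they are within $C\sqrt\eta$ of the eigenvalues of $H$.

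Apply von Neumann's trace inequality to $M_0^{1/2}BB^TM_0^{1/2}$ and $M_0^{-1/2}N_0M_0^{-1/2}$. It gives $\ip{B}{N_0B}\ge\sum_{j\le r}h_j^2/\ell_j$; for singular $M_0$, use $M_0+\epsilon N_0$ and let $\epsilon\downarrow0$. Hence
\[
F(B)\le\sum_{j\le r}\Big(2h_j-\frac{h_j^2}{\ell_j}\Big)+C\sqrt\eta
=\tr\Lambda-\sum_{j\le r}\frac{(h_j-\ell_j)^2}{\ell_j}+C\sqrt\eta .
\]
With \eqref{eq:value}, this yields $\sigma_r(H)\ge\ell_r-C\eta^{1/4}\ge\ell_{r+1}+1/(2\kappa)$. Lemma~\ref{lem:gap} finishes the proof.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:pca} and~\ref{cor:fobi}}

For Corollary~\ref{cor:pca}, take $N_0=N$ and $M_0=M_{[\tr\Sigma]}$, where
\[
M_{[z]}=\frac{(n-1)\Sigma^2+z\Sigma}{n+p}.
\]
An eigenvector of $\Sigma$ with eigenvalue $\sigma$ is an eigenvector of $(M_{[z]},N)$ with eigenvalue
\begin{equation}\label{eq:map}
\frac{(n-1)\sigma+z}{n+p}\cdot\frac{\sigma}{\theta\sigma+1-\theta}.
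\end{equation}
For $cp\le z\le C(n+p)$ and $\sigma\in[1/\kappa,2\kappa]$, the first factor is nondecreasing and lies in $[c,C]$. The second has derivative at least $c$, because $\theta\le1/2$. So the leading eigenspace is $\Sp(V)$ and the gap is at least $c$. By the Cauchy--Schwarz inequality,
\[
d=\frac{\|\E(\|x\|^2-\tr\Sigma)xx^T\|}{n+p}\le\frac{C\tau}{n+p}.
\]

For Corollary~\ref{cor:fobi}, take $(M_0,N_0)=(K_*/p,\Sigma)$. Under \eqref{eq:spike} we have $0\le\|x\|^2-x^T\Sigma^{-1}x\le\|V^Tx\|^2$, so $\|K-K_*\|\le C$. Then \eqref{eq:target} gives $d\le C(n/p+\lambda_0/n)$.

In both cases, Theorem~\ref{thm:target} applies when $d\le c_0$, after enlarging $\kappa$ if necessary. When $d>c_0$, Lemma~\ref{lem:sparse} and \eqref{eq:equiv} give $L_X\le C$, which suffices. \qed

\subsection{Proof of Theorem~\ref{thm:any}}

Write $\beta=\beta_1$ and set
\begin{gather*}
\delta=\frac{\beta}{\sqrt{1+\beta^2}},\qquad \alpha=\frac{\delta(1-\delta)}{2(1+\beta^2)^2},\\
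M_0=(1+\delta^2)N+\alpha Nww^TN,\qquad \Delta=(M_0-\Sigma)/\delta .
\end{gather*}
Since $(1-\delta^2)\Sigma\preceq N\preceq\Sigma$ and $0\preceq\alpha Nww^TN/\delta\preceq\frac{1-\delta}{2}\Sigma$, we have
\[
-\delta^3\Sigma\preceq\Delta\preceq\tfrac{1+\delta}{2}\Sigma .
\]
Hence $\Sigma\pm\Delta\succeq cI$.

The matrix $\Delta-\delta I$ is bounded and has rank at most two, so $\tr\Delta=\delta p+O(1)$. By \eqref{eq:mix}, $\|M-M_0\|=\|M-\Sigma-\delta\Delta\|\le Cn/p$. We may assume that this is at most $c_0$, since otherwise the claim is trivial.

The pair $(M_0,N)$ has eigenvector $w$ with eigenvalue $1+\delta^2+\alpha w^TNw$. All its other eigenvalues equal $\ell_2=1+\delta^2$. Theorem~\ref{thm:target} proves the claim for global minimizers.

Now start at $v$, so that $A^{(1)}=\hT v/\|\hT v\|$. Comparing $B^{(1)}$ with the multiples of $v$ gives, on $\cE_1$,
\[
F(B^{(1)})\ge\frac{v^TM_0v}{v^TNv}-C\eta
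=\ell_2+\alpha(1+\theta\beta^2)(v^Tw)^2-C\eta\ge\ell_2+\frac{\alpha}{2\kappa^2}.
\]
A limit point $b$ has at least this value, so its $H$ is positive. By \eqref{eq:kkt}, $H=b^T\hN b+\lambda\|b\|_1$, and therefore $F(b)=H-\lambda\|b\|_1\le H$. Lemma~\ref{lem:gap} applies with $g=\alpha/(2\kappa^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

(a) We test \eqref{eq:kkt} against $JB$. Near $\Sp(V)$, the penalties and the covariance do not distinguish the two halves of a block, but $M$ does. Indeed $V^TJV=0$, $J^2V=V$, $\Delta V=JV/2$ and $\Delta^2V=V/4$. By \eqref{eq:mix},
\begin{equation}\label{eq:cross}
V^TJNV=0,\qquad V^TJMV=\omega I,\qquad \omega=\frac{\delta(p-s)}{2(n+p)} .
\end{equation}
Also $V^TMV\succeq I$ and $V^TNV\succeq I$.

Work on the intersection of $\cE_1$ with the event that $|a^T\Xi_jb|\le C\sqrt{\log p/n}$ for all $j$ and all columns $a,b$ of $[V,JV]$. Neither event depends on the tuning. Put $|Q|_X=\|Q\|_F+\|XQ\|_F/\sqrt n$. For all matrices $Q,Q'$ of matching size,
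\begin{equation}\label{eq:cont}
|\ip{Q}{\hM Q'}|+|\ip{Q}{\hN Q'}|\le C|Q|_X|Q'|_X,\qquad |JQ|_X+|\Pi_VQ|_X\le C\|Q\|_F .
\end{equation}

Let $B$ be stationary and set $\epsilon=L_X(V,B)+\sqrt{\log p/n}$. We must show $\epsilon\ge c\omega$, so we may assume that $\epsilon$ is below a small constant. Then $B$ has rank $r$. If the columns of $Q$ lie in $\Sp(B)$, then $Q-\Pi_VQ=(\Pi_B-\Pi_V)Q$, so
\begin{equation}\label{eq:close}
|Q-\Pi_VQ|_X\le\epsilon\|Q\|_F .
\end{equation}
By \eqref{eq:cont} and \eqref{eq:close}, $u^T\hM u$ and $u^T\hN u$ lie in $[c,C]$ for every unit $u\in\Sp(B)$. Hence $H$ is invertible, $\|H\|\le C\|B\|_F$ and $\|BH^{-1}\|_F\le C$.

Let $R=V^TB$. Then $\|B\|_F/2\le\|R\|_F\le\sqrt{r/s}\,\|B\|_1$. The inner product of \eqref{eq:kkt} with $B$ gives
\[
\ip{B}{\hN B}+\lambda\|B\|_1=\tr H\le C\|B\|_F .
\]
It follows that $\|B\|_F\le C$ and $\lambda\sqrt s\le C$.

The inner product of \eqref{eq:kkt} with $JB$ gives
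\[
\ip{JB}{\hM BH^{-1}}=\ip{JB}{\hN B}+\lambda\sum_{i,j}J_{ii}|B_{ij}| .
\]
Replace $B$ by $VR$, keeping $H$ fixed, and then replace $(\hM,\hN)$ by $(M,N)$. By \eqref{eq:cont}, \eqref{eq:close} and our choice of event, each inner product changes by at most $C\epsilon\|B\|_F$. The last term changes by at most $\lambda\sqrt{sr}\,\|B-VR\|_F\le C\epsilon\|B\|_F$.

After these replacements the right side vanishes. This uses \eqref{eq:cross} and the fact that the rows of $VR$ are constant within blocks. Thus
\[
\omega\tr(R^TRH^{-1})\le C\epsilon\|B\|_F .
\]
The trace is at least $\|R\|_F^2/\|H\|\ge c\|B\|_F$. So $\epsilon\ge c\omega$, which proves \eqref{eq:lower}. The comparisons of $L$ with $L_X$ follow from $\|X\|\le C\sqrt{n+p}$, and from Lemma~\ref{lem:sparse} with \eqref{eq:equiv}.

\medskip
(b) Each observation is supported either on $\cS$ or on $\cS^c$, so $\hT$ and $\hN$ are block diagonal. Fix $\cJ\subset\cS^c$ with $|\cJ|=2r$. By \eqref{eq:mix},
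\[
M_{\cJ\cJ}=\frac{n+3+2(p-s)}{n+p}\,I\succeq I .
\]
On $\cE_1$ we therefore have, for all $\theta$,
\[
\hM_{\cJ\cJ}\succeq\tfrac14I,\qquad \hN_{\cS\cS}\succeq\tfrac12I,\qquad \max_{i\in\cJ}\hN_{ii}\le2,\qquad \|\hT_{\cS\cS}\|\le C\sqrt{n/p}.
\]
The columns of $\hT$ indexed by $\cJ$ span a space $\mathcal U$ of dimension $2r$. Each $u\in\mathcal U$ satisfies $\|(\hT u)_\cJ\|\ge\|u\|/2$. So some $i\in\cJ$ has $|(\hT u)_i|\ge c_1\|u\|$, where $c_1=1/\sqrt{8r}$.

Let $(A,B)$ maximize $F$. Put $A_1=P_\cS A$, $A_2=A-A_1$, and define $B_1,B_2$ likewise. Extending the formula for $F$ to arbitrary first arguments, we have $F(A,B)=F(A_1,B_1)+F(A_2,B_2)$.

Since $\dim\mathcal U=2r$, there is an $A'$ with columns in $\mathcal U$ such that $A'^TA_2=0$ and $A'^TA'=A_1^TA_1$. Both matrices $A_2\pm A'$ have orthonormal columns. For any $B'$, the cross terms cancel on averaging over the sign, so
\[
\tfrac12\sum_\pm F(A_2\pm A',B_2\pm B')\ge F(A_2,B_2)+F(A',B').
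\]
Optimality therefore requires $F(A',B')\le F(A_1,B_1)$ for every $B'$.

Let $a_j,b_j$ be the columns of $A_1,B_1$. The $j$-th column of $A'$ has norm $\|a_j\|$; choose an index $i$ for it as above. Let the $j$-th column of $B'$ be $\pm\frac12\|b_j\|e_i$, with the favorable sign. Then
\begin{align*}
F(A',B')&\ge\sum_j\Big(c_1\|a_j\|\|b_j\|-\tfrac12\|b_j\|^2-\lambda\|b_j\|\Big),\\
F(A_1,B_1)&\le\sum_j\Big(C\sqrt{n/p}\,\|a_j\|\|b_j\|-\tfrac12\|b_j\|^2-2\lambda\|b_j\|\Big).
\end{align*}
For large $p/n$, this forces $\|a_j\|\|b_j\|=0$ for all $j$. If some $b_j\ne0$, then $F(A_1,B_1)<0=F(A',0)$, a contradiction. Hence $B_1=0$. \qed

\subsection{Proof of Corollary~\ref{cor:risk}}

For the upper bounds, apply Corollary~\ref{cor:pca} to a global minimizer with $\lambda_0=n$ and $\lambda=C_0\sqrt{\log p/n}$. On $\mathcal P(\infty)$ one may take $\tau=Cp$. By \eqref{eq:norm} and the Cauchy--Schwarz inequality, the exceptional event contributes at most $C(1+p/n)p^{-5}\le C/n$ to $\E L_X^2$.

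For the lower bounds, note that both classes contain all Gaussian distributions with the stated covariances. Over these, Theorem~3 of \citet{CMW} gives
\[
\inf_{\widehat B}\sup\E L(V,\widehat B)^2\ge c\min\Big\{1,\ \frac{s-r}{n}\log\frac{e(p-r)}{s-r}\Big\}\ge c\,\frac{s\log p}{n}.
\]
Estimates of rank below $r$ do not help, since they have $L\ge1$.

Next apply Theorem~\ref{thm:lower}(a) with $2r$ nonzero rows and $\delta=\tau/(2p)$. By \eqref{eq:mix}, $\operatorname{Var}\|x\|^2\le\tau^2/4+19p\le\tau^2$, so this distribution lies in $\mathcal P(\tau)$. The risk is therefore at least $c\tau/(n+p)-\sqrt{\log p/n}$. A suitable convex combination of the two lower bounds gives \eqref{eq:risk1}.

For \eqref{eq:risk2} with $p\le Cn$, argue in the same way with $\delta=1/2$ and $L\ge cL_X$. For $p\ge Cn$, Theorem~\ref{thm:lower}(b) gives $L\ge1$ with probability at least $1-p^{-10}$. \qed

\subsection{Proof of Theorem~\ref{thm:pad}}

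The matrix $YY^T$ is $XX^T$ with its diagonal entries replaced by $\varrho$. Hence $\|Y\|^2\le2\|X\|^2$ and
\[
\hM=\hM_{\rm o}+\frac{\varrho}{n+p}\hS=M_{[\varrho]}+\Xi_3+\frac{\varrho}{n+p}\,\Xi_1 .
\]
On $\cE_1$ we have $cp\le\tr\hS\le\varrho\le\|X\|^2\le C(n+p)$. By \eqref{eq:map}, the pair $(M_{[\varrho]},N)$ has a gap of at least $c$. Its leading eigenvectors $W=V(V^TNV)^{-1/2}$ do not depend on $\varrho$.

Thus, on $\cE_1\cap\cE_2$, the matrix $\hM-M_{[\varrho]}$ satisfies the same submatrix and entrywise bounds as the $\Xi_j$. Given these bounds, the proofs of Lemmas~\ref{lem:sparse} and~\ref{lem:gap} and of Theorem~\ref{thm:target} are deterministic. They apply with $M=M_0=M_{[\varrho]}$, $N_0=N$ and $d=0$. \qed

\subsection{Proofs of the lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
The bound for $\Xi_1$ follows from \eqref{eq:bern} with $q=t$ and Markov's inequality.

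For $\Xi_2$, let $\xi_i=\|x_i\|^2(a^Tx_i)(b^Tx_i)/(n+p)$, so that $\E\xi_i^2\le C$. By \eqref{eq:norm}, the event $\|x_i\|^2>C(n+p)$ has probability at most $e^{-2n}$. Setting $\xi_i$ to zero on this event changes its mean by at most $Ce^{-n}$, and it alters none of the $\xi_i$ with probability at least $1-e^{-n}$. The truncated variables have bounded sub-exponential norms, so \eqref{eq:bern} applies.

For $\Xi_3$ we use decoupling by a random subset \citep[Section 6.1]{Ver}. Let $\mathcal I$ be a uniformly random subset of $\{1,\dots,n\}$, and put $G_{\mathcal I}=\sum_{i\in\mathcal I}x_ix_i^T$. Then $n(n+p)\hM_{\rm o}=4\E_{\mathcal I}G_{\mathcal I}G_{\mathcal I^c}$. For fixed $\mathcal I$, the centered version of $a^TG_{\mathcal I}G_{\mathcal I^c}b$ is
\[
a^T(G_{\mathcal I}-|\mathcal I|\Sigma)G_{\mathcal I^c}b+|\mathcal I|\,(\Sigma a)^T(G_{\mathcal I^c}-|\mathcal I^c|\Sigma)b .
\]
By \eqref{eq:bern}, the second term has $L^t$ norm at most $Cn\sqrt{nt}$. Conditionally on the rows in $\mathcal I^c$, the first has $L^t$ norm at most $C\sqrt{nt}\,\|G_{\mathcal I^c}b\|$.

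Now $\|G_{\mathcal I^c}b\|\le\|X\|\|Xb\|$. By \eqref{eq:norm}, \eqref{eq:bern} and the Cauchy--Schwarz inequality, this product has $L^t$ norm at most $C\sqrt{n(n+p)}$. Averaging over $\mathcal I$ gives $\|a^T\Xi_3b\|_{L^t}\le C\sqrt{t/(n+p)}$, and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
We adapt the usual bound on the size of a lasso support \citep{BRT}. Let $a,b$ be corresponding columns of $A,B$. Put $y=Ya/\sqrt{n+p}$ and $\rho=y-\theta Xb/\sqrt n$. Optimality gives
\[
X^T\rho/\sqrt n=(1-\theta)b+\lambda z,\qquad z\in\partial\|b\|_1 .
\]
Hence $\ip{Xb}{\rho}\ge0$, so $\|\rho\|^2\le\ip{y}{\rho}$ and $\|\rho\|\le\|y\|\le C$.

On the support of $b$, the entries of $X^T\rho/\sqrt n$ have modulus at least $\lambda$. If this support contained a set $\cJ$ of size $\lfloor k/r\rfloor$, then
\[
\lfloor k/r\rfloor\lambda^2\le\|\hS_{\cJ\cJ}\|\|\rho\|^2\le C .
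\]
The left side is at least $\eta^2C_0^2/(4r)$, which is impossible for large $C_0$. So $B$ has at most $k$ nonzero rows. On $\cE_1$ it follows that $0\le F(A,B)\le C\|B\|_F-c\|B\|_F^2$, whence $\|B\|_F\le C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
We combine a $\sin\Theta$ argument with the stationarity inequality for penalized nonconvex problems \citep{LW,JvdG}. Write $B=WR+D$ with $R=W^TN_0B$. Then
\[
W^TN_0D=W^TM_0D=0,\qquad D^TM_0D\preceq\ell_{r+1}D^TN_0D .
\]
By Lemma~\ref{lem:sparse}, $\|B\|_F+\|R\|_F\le C$ and $D$ has at most $2k$ nonzero rows. The inner product of \eqref{eq:kkt} with $D$ reads
\begin{equation}\label{eq:basic}
\ip{D}{N_0D}-\ip{D}{M_0DH^{-1}}=\ip{D}{(\hM-M_0)BH^{-1}-(\hN-N_0)B}-\lambda\ip{D}{Z}.
\end{equation}
The left side is at least $\frac{g}{\ell_{r+1}+g}\ip{D}{N_0D}\ge c\|D\|_F^2$.

On the right, the parts containing $M-M_0$ and $N-N_0$ contribute at most $Cd\|D\|_F$. In the parts containing $\hM-M$ and $\hN-N$, substitute $B=WR+D$. The terms with $WR$ are at most $C\sqrt{\log p/n}\,\|D\|_1\le\lambda\|D\|_1$ by $\cE_2$. The terms with $D$ are at most $C\eta\|D\|_F^2$ by $\cE_1$.

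Finally, $D=B$ outside the nonzero rows of $W$, so $\ip{D}{Z}\ge\|D\|_1-2\sqrt{sr}\,\|D\|_F$. For small $\eta$, \eqref{eq:basic} now gives
\[
\|D\|_F\le C(\lambda\sqrt s+d).
\]
Since $g\le\sigma_r(H)\le C\sigma_r(B)$, we have $L(W,B)\le\sqrt2\,\|D\|_F/\sigma_r(B)\le C\|D\|_F$. The claim follows from \eqref{eq:equiv}.
\end{proof}

\section{Conclusion}\label{sec:conc}

In high dimensions, SPCA weights each observation by its squared length. For Gaussian data this leaves the principal subspace unchanged. For general sub-Gaussian data it creates a bias of worst-case order $\tau/(n+p)$. No tuning removes this bias, but padding the rows to a common length does.

Our results assume a fixed rank and bounded eigenvalues. When $p\gg n$ and $\lambda$ is below the range (C3), our lower bound for arbitrary stationary points concerns $L_X$, and the bound for $L$ alone is proved only for global minimizers. We leave open whether a dense, non-optimal stationary point can have accurate loadings in that regime.

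\begin{thebibliography}{99}\small
\bibitem[Bachrach et~al.(2014)]{Bac} Bachrach, Y. et al. (2014). Speeding up the Xbox recommender system using a Euclidean transformation for inner-product spaces. \emph{Proc. ACM RecSys}, 257--264.
\bibitem[Bickel et~al.(2009)]{BRT} Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37, 1705--1732.
\bibitem[Cai et~al.(2013)]{CMW} Cai, T. T., Ma, Z. and Wu, Y. (2013). Sparse PCA: Optimal rates and adaptive estimation. \emph{Ann. Statist.} 41, 3074--3110.
\bibitem[Cardoso(1989)]{Car} Cardoso, J.-F. (1989). Source separation using higher order moments. \emph{Proc. ICASSP}, 2109--2112.
\bibitem[Florescu and Perkins(2016)]{FP} Florescu, L. and Perkins, W. (2016). Spectral thresholds in the bipartite stochastic block model. \emph{Proc. COLT}, 943--959.
\bibitem[Jankov\'a and van de Geer(2021)]{JvdG} Jankov\'a, J. and van de Geer, S. (2021). De-biased sparse PCA: Inference for eigenstructure of large covariance matrices. \emph{IEEE Trans. Inform. Theory} 67, 2507--2527.
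\bibitem[Johnstone and Lu(2009)]{JL} Johnstone, I. M. and Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. \emph{J. Amer. Statist. Assoc.} 104, 682--693.
\bibitem[Kumar et~al.(2026)]{KSTZ} Kumar, S., Sarkar, P., Tian, K. and Zhang, P. (2026). Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607.
\bibitem[Lei and Lin(2023)]{LL} Lei, J. and Lin, K. Z. (2023). Bias-adjusted spectral clustering in multi-layer stochastic block models. \emph{J. Amer. Statist. Assoc.} 118, 2433--2445.
\bibitem[Loh and Wainwright(2015)]{LW} Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. \emph{J. Mach. Learn. Res.} 16, 559--616.
\bibitem[Ma(2013)]{Ma} Ma, Z. (2013). Sparse principal component analysis and iterative thresholding. \emph{Ann. Statist.} 41, 772--801.
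\bibitem[Tyler et~al.(2009)]{TCDO} Tyler, D. E., Critchley, F., D\"umbgen, L. and Oja, H. (2009). Invariant co-ordinate selection. \emph{J. R. Stat. Soc. B} 71, 549--592.
\bibitem[V\"avinggren et~al.(2026)]{VBT} V\"avinggren, D., Bach, F., Teixeira, A. M. H., Zachariah, D. and Ribeiro, A. H. (2026). A robust optimization approach to sparse principal component analysis. arXiv:2606.03553.
\bibitem[Vershynin(2018)]{Ver} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Vu et~al.(2013)]{VCLR} Vu, V. Q., Cho, J., Lei, J. and Rohe, K. (2013). Fantope projection and selection: A near-optimal convex relaxation of sparse PCA. \emph{Adv. Neural Inf. Process. Syst.} 26.
\bibitem[Vu and Lei(2013)]{VL} Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. \emph{Ann. Statist.} 41, 2905--2947.
\bibitem[Wang et~al.(2014)]{WLL} Wang, Z., Lu, H. and Liu, H. (2014). Tighten after relax: Minimax-optimal sparse PCA in polynomial time. \emph{Adv. Neural Inf. Process. Syst.} 27.
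\bibitem[Yuan and Zhang(2013)]{YZ} Yuan, X.-T. and Zhang, T. (2013). Truncated power method for sparse eigenvalue problems. \emph{J. Mach. Learn. Res.} 14, 899--925.
\bibitem[Zhang, Cai and Wu(2022)]{ZCW} Zhang, A. R., Cai, T. T. and Wu, Y. (2022). Heteroskedastic PCA: Algorithm, optimality, and applications. \emph{Ann. Statist.} 50, 53--80.
\bibitem[Zhang, Yang and Xue(2023)]{ZYX} Zhang, T., Yang, H. and Xue, L. (2023). Theoretical guarantees for sparse principal component analysis using the elastic-net. arXiv:2212.14194.
\bibitem[Zou et~al.(2006)]{ZHT} Zou, H., Hastie, T. and Tibshirani, R. (2006). Sparse principal component analysis. \emph{J. Comput. Graph. Statist.} 15, 265--286.
\end{thebibliography}

\end{document}
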